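\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{waist}{Waist inequality}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A sharp Wilks theorem for linear fits to Gaussian data with missing correlation information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the correlations between blocks of jointly normal data are unknown, a fixed prediction can be tested with the largest blockwise Mahalanobis distance.
The use of this statistic in parameter fits has been held back by the lack of a Wilks theorem.
We prove one.
For a linear model with $k$ parameters of interest, the distance at the true value minus the distance at the best fit is stochastically at most $\chi_k$.
This holds for all correlations, at all confidence levels, and for any number of blocks, bins and linear nuisance parameters.
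The confidence regions are never empty and need no derating factor.
Their threshold is the smallest continuous function of the best-fit distance that is valid for all linear models and block structures.
The same bound holds for every even, convex statistic that is 1-Lipschitz in the underlying standard normal noise.
The proof combines a proximal map with Gromov's waist inequality.
Coverage survives a Goodness of Fit cut on the best-fit distance.
For a fixed model and a confidence level tending to one, the expected width is asymptotically minimax in all directions at once.
\end{abstract}

\maketitle

\section{Introduction}

Most parameter fits in physics are calibrated by Wilks' theorem~\cite{Wilks}.
One minimises the squared Mahalanobis distance (M-distance) between data and model, and keeps all parameter values at which it exceeds the minimum by no more than a quantile of $\chi^2_k$.
Only the number $k$ of parameters of interest enters, and the region cannot be empty.
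The recipe needs the full covariance matrix, however, which is often unknown when several publications are fitted together.

Koch~\cite{Koch2021,Koch2024} proposed to minimise the M-distance over the unknown covariance elements as well.
If only the diagonal blocks are known, the resulting ``fitted'' test statistic is the largest blockwise squared M-distance.
It gives conservative tests of simple hypotheses.
For parameter estimation, \cite{Koch2024} identifies the absence of a Wilks theorem as the main obstacle.
Inverting the simple test point by point can give an empty region, and no calibration was known for the difference to the best fit.

That paper therefore returns to the naive least-squares fit and inflates its covariance by a derating factor.
The factor depends on the model and the confidence level, and the algorithm that computes it is not guaranteed to find the worst case.
The method has since been used in lattice QCD averages~\cite{Meyer}.
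Covariance intersection~\cite{Julier} and the standard errors of Cocci and Plagborg-M{\o}ller~\cite{Cocci} are related: they too control the worst-case error of a linear estimator.

We show that the missing theorem exists, provided that one subtracts the distances and not their squares.
Let $d(\theta)$ be the square root of the fitted statistic, and let $\theta_0$ be the true parameter value.
For a linear model and jointly normal data,
\begin{equation}
 P\Big(d(\theta_0)-\min_\theta d(\theta)\le r\Big)\ \ge\ P(\chi_k\le r)\qquad\text{for all } r>0,
 \label{eq:main}
\end{equation}
whatever the correlations.
In practice, one finds the smallest number of standard deviations at which all experiments can be reconciled with the model, and then allows each of them $r$ more.
The number of experiments does not enter the choice of $r$.

The usual quadratic expansion cannot prove Eq.~\eqref{eq:main}, since the statistic typically has a kink at its minimum and the estimator is not linear.
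Finite-sample Wilks bounds are known in other settings~\cite{BM,Spokoiny,Chardon}, with constant factors or remainder terms.
We know of no earlier bound by the exact $\chi_k$ law for fits in a general norm.
Our main tool is Gromov's waist inequality~\cite{Gromov}, in the form for odd maps given by Akopyan and Karasev~\cite{AK}.
Waist inequalities were applied to convex bodies by Vershynin~\cite{Vershynin} and Klartag~\cite{Klartag}.
The new step here is a map to which the inequality can be applied without any loss.

The theorem is stated in Sec.~\ref{sec:wilks} and proved in Sec.~\ref{sec:proof}.
In Sec.~\ref{sec:optimal} we show that its threshold cannot be lowered, and in Sec.~\ref{sec:other} we determine all even convex statistics that obey it.
Section~\ref{sec:gof} treats Goodness of Fit cuts, wrong models and non-linear models.
Finally, Secs.~\ref{sec:size} and~\ref{sec:average} compare the size of the regions with that of other methods.

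\section{Wilks' theorem for the fitted test statistic}
\label{sec:wilks}

Unless stated otherwise, the data $x\in\R^n$ follow a linear model,
\begin{equation}
 x\sim\mathcal N\big(\mu(\theta_0,\nu_0),V\big),\qquad \mu(\theta,\nu)=x_0+A\theta+B\nu .
\end{equation}
Here $\theta\in\R^k$, with $k\ge1$, contains the parameters of interest, and $\nu$ contains any number of unconstrained nuisance parameters.
The matrix $(A\ B)$ has full column rank.
We write $|\cdot|$ for the Euclidean norm, and $V\preceq S$ if $S-V$ is positive semi-definite.

Our knowledge of the covariance is described by a compact convex set $\mathcal S$ of positive semi-definite matrices, at least one of which is positive definite.
We call $V$ \emph{allowed} if $V\preceq S$ for some $S\in\mathcal S$.
Thus $V$ may be singular, and the quoted uncertainties may be overestimates.

The main example is the \emph{block case}, where $\mathcal S$ consists of all covariances with $N$ given positive definite diagonal blocks $S_{ii}$ of sizes $N_i$.
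The setting also covers the refinements considered in~\cite{Koch2024}: off-diagonal blocks that are known to vanish, and sums of known and partly known contributions.

Following~\cite{Koch2024}, the fitted statistic of a residual $a$ is
\begin{equation}
 \|a\|^2=\min_{S\in\mathcal S}a^TS^{-1}a .
\end{equation}
For singular $S$, we read $a^TS^{-1}a$ as the smallest $c\ge0$ with $aa^T\preceq cS$, or as $\infty$ if there is none.

The function $\|\cdot\|$ is a norm.
Indeed, its unit ball
\begin{equation}
 K=\{a:\ aa^T\preceq S\text{ for some }S\in\mathcal S\}
\end{equation}
is compact, symmetric and has non-empty interior.
It is convex because $c=\lambda a+(1-\lambda)b$ satisfies $cc^T\preceq\lambda aa^T+(1-\lambda)bb^T$ for $0\le\lambda\le1$.
Since $V^{1/2}zz^TV^{1/2}\preceq|z|^2V$, every allowed $V$ satisfies
\begin{equation}
 \|V^{1/2}z\|\le|z|\qquad\text{for all }z.
 \label{eq:contract}
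\end{equation}

In the block case we recover the formula of~\cite{Koch2024},
\begin{equation}
 \|a\|=\max_iD_i,\qquad D_i^2=a_i^TS_{ii}^{-1}a_i .
\end{equation}
To see this, note that $aa^T\preceq S$ implies $a_ia_i^T\preceq S_{ii}$, that is $D_i\le1$, for all $i$.
Conversely, if all $D_i\le1$, then $aa^T$ plus the block-diagonal matrix with blocks $S_{ii}-a_ia_i^T$ belongs to $\mathcal S$.

Define the profiled distance and the best-fit distance by
\begin{equation}
 d(\theta)=\min_\nu\|x-\mu(\theta,\nu)\|,\qquad M=\min_\theta d(\theta).
 \label{eq:dM}
\end{equation}
Both are convex minimisation problems.
For a confidence level $\gamma\in(0,1)$, let $r_k$ be given by $P(\chi_k\le r_k)=\gamma$.
In particular, $r_1$ is the usual number of ``sigmas''.

\begin{theorem}
\label{thm:main}
For every linear model and every allowed covariance, Eq.~\eqref{eq:main} holds.
Hence the non-empty convex region
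\begin{equation}
 C_\gamma=\{\theta:\ d(\theta)\le M+r_k\}
\end{equation}
contains $\theta_0$ with probability at least $\gamma$.
\end{theorem}

In terms of the fitted statistic itself, the rule reads
\begin{equation}
 d(\theta)^2-M^2\le r_k^2+2r_kM .
 \label{eq:squared}
\end{equation}
The first term is the familiar threshold, and the second is determined by the observed tension.
The theorem remains true if $\theta$ is restricted to a physical range containing $\theta_0$, since this can only increase $M$.

\section{A general inequality for convex statistics}
\label{sec:proof}

Theorem~\ref{thm:main} follows from a statement that does not refer to blocks or norms.

\begin{theorem}
\label{thm:general}
Let $L:\R^k\times\R^m\to\R$ be convex, with
\begin{equation}
 |L(t,z)-L(t,z')|\le|z-z'|\qquad\text{for all }t,z,z'.
 \label{eq:lip}
\end{equation}
Suppose that $L$ is even, $L(-t,-z)=L(t,z)$, and let $\xi$ be standard normal in $\R^m$.
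Then
\begin{equation}
 P\Big(L(0,\xi)-\inf_tL(t,\xi)\le r\Big)\ge P(\chi_k\le r)\qquad\text{for all }r>0.
\end{equation}
\end{theorem}

We use the following known result.
The first part is due to Gromov~\cite{Gromov}; a full proof is in~\cite[Theorem~1.1]{Klartag}.
The second part is the Gaussian case of~\cite[Theorem~4.2]{AK}.
Theorem numbers refer to the arXiv versions.

\begin{waist}
Let $m>k$, let $\xi$ be standard normal in $\R^m$, and let $F:\R^m\to\R^k$ be continuous.
Then there is a $t\in\R^k$ such that, in the Euclidean distance,
\begin{equation}
 P\big(\dist(\xi,F^{-1}(t))\le r\big)\ge P(\chi_k\le r)\qquad\text{for all }r>0.
\end{equation}
If $F$ is odd, $F(-y)=-F(y)$, then this holds with $t=0$.
\end{waist}

We can always arrange $m>k$ by adding noise coordinates on which nothing depends, and we do so without further mention.

The obvious choice for $F$ is the best-fit parameter.
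Apart from questions of continuity, this only gives the threshold $2r$: moving the noise by $r$ may raise $L(0,\cdot)$ by $r$ and lower the minimum by $r$.
Instead we use a proximal map in the sense of Moreau~\cite{Moreau}, with its scale matched to $r$.
It appears only in the proof, so it may depend on the unknown covariance.

\begin{lemma}
\label{lem:prox}
Let $L:\R^k\times\R^m\to\R$ be convex and satisfy Eq.~\eqref{eq:lip}, and let $r,\eta>0$.
There is a continuous $F:\R^m\to\R^k$ such that, for all $t$ and all $y,z$ with $|z-y|\le r$,
\begin{equation}
 L(F(y),z)\le L(t,z)+r+2\eta\,F(y)\cdot\big(t-F(y)\big).
 \label{eq:lemma}
\end{equation}
If $L$ is even, then $F$ is odd.
\end{lemma}

\begin{proof}
For each $y$, the function
\begin{equation}
 (t,u)\longmapsto L(t,u)+\eta|t|^2+\frac{|u-y|^2}{2r}
\end{equation}
is strongly convex, so it has a unique minimiser $(F,U)=(F(y),U(y))$.
If $L$ is even, uniqueness shows that $F$ is odd.
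Put $g=(y-U)/r$.
The condition for a minimum says that $(-2\eta F,g)$ is a subgradient of $L$ at $(F,U)$:
\begin{equation}
 L(t,z)\ge L(F,U)-2\eta F\cdot(t-F)+g\cdot(z-U)\qquad\text{for all }t,z.
 \label{eq:subgrad}
\end{equation}

To prove continuity, take a second point $y'$ with corresponding $F',U',g'$.
Apply Eq.~\eqref{eq:subgrad} at $(t,z)=(F',U')$ and add the same inequality with the two points exchanged.
This gives
\begin{equation}
 2\eta|F-F'|^2\le(g-g')\cdot(U-U')
 =\frac{(y-y')\cdot(U-U')-|U-U'|^2}{r}\le\frac{|y-y'|^2}{4r}.
\end{equation}

Now let $|z-y|\le r$ and put $w=z-U$.
By Eq.~\eqref{eq:lip} we have $L(F,z)\le L(F,U)+|w|$.
Subtracting Eq.~\eqref{eq:subgrad},
\begin{equation}
 L(F,z)-L(t,z)\le|w|-g\cdot w+2\eta F\cdot(t-F).
\end{equation}
Since $z-y=w-rg$, we also have $r^2\ge|w-rg|^2\ge|w|^2-2r\,g\cdot w$.
Therefore
\begin{equation}
 |w|-g\cdot w\ \le\ |w|+\frac{r^2-|w|^2}{2r}\ =\ r-\frac{(r-|w|)^2}{2r}\ \le\ r,
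\end{equation}
which proves Eq.~\eqref{eq:lemma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $r$ and take the odd continuous map $F$ of Lemma~\ref{lem:prox} with $\eta=1$.
Its zero set is closed.
By the waist inequality, with probability at least $P(\chi_k\le r)$ there is a $y$ with $F(y)=0$ and $|\xi-y|\le r$.
On this event, Eq.~\eqref{eq:lemma} gives $L(0,\xi)\le L(t,\xi)+r$ for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $x=\mu(\theta_0,\nu_0)+V^{1/2}\xi$ and put
\begin{equation}
 L(t,z)=\min_s\|V^{1/2}z-At-Bs\| .
 \label{eq:L}
\end{equation}
This is a seminorm in $(t,z)$, so it is convex and even.
It satisfies Eq.~\eqref{eq:lip} by Eq.~\eqref{eq:contract}.
Since $d(\theta_0+t)=L(t,\xi)$, Theorem~\ref{thm:general} gives the claim.
\end{proof}

Theorem~\ref{thm:general} also has a geometric form.
Let $T$ be a non-empty, symmetric, compact convex subset of the Euclidean unit ball, and let $H$ be any subspace of codimension $k$.
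Then
\begin{equation}
 P\Big(\max_{f\in T}f\cdot\xi-\max_{f\in T\cap H}f\cdot\xi\le r\Big)\ge P(\chi_k\le r).
\end{equation}
To obtain this, take $L(t,z)=\max_{f\in T}f\cdot(z-t)$ with $t\in H^\perp$, and exchange the infimum and the maximum by the minimax theorem.
In particular, no central section of codimension $k$ reduces the Gaussian width of $T$ by more than $E[\chi_k]\le\sqrt k$.

\section{Optimality of the threshold}
\label{sec:optimal}

Equality holds in Eq.~\eqref{eq:main} for any number of fully correlated copies of one direct measurement of $\theta$.
In that example $M=0$, so one might hope for a smaller allowance when $M$ is large.
No such rule is valid in general.

\begin{theorem}
\label{thm:optimal}
Fix $k$ and $\gamma$, and let $\psi:[0,\infty)\to\R$ be continuous.
The region $\{\theta:d(\theta)\le\psi(M)\}$ has coverage at least $\gamma$ for all linear models with $k$ parameters of interest, all block structures and all correlations, if and only if
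\begin{equation}
 \psi(b)\ge b+r_k\qquad\text{for every }b\ge0 .
\end{equation}
The condition is already necessary for blocks of one bin and no nuisance parameters.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}.
For necessity, fix $b\ge0$ and a dense sequence $u_1,u_2,\dots$ in the unit sphere of $\R^k$.
For large $J$, put $\tau=b/\sqrt{2\ln J}$ and $c=\sqrt{1-\tau^2}$.
Let $\xi\in\R^k$ and $W_1,\dots,W_J\in\R$ be independent and standard normal.
Consider the $2J^2$ measurements
\begin{equation}
 x_{ij\pm}=u_i\cdot\theta_0+c\,u_i\cdot\xi\pm\tau W_j,\qquad 1\le i,j\le J .
\end{equation}
They are jointly normal with unit variances.
Because both signs occur,
\begin{equation}
 d(\theta)=\max_{i\le J}|u_i\cdot(\theta_0+c\xi-\theta)|+\tau\max_{j\le J}|W_j| .
\end{equation}
Thus $M=\tau\max_j|W_j|$, which tends to $b$ in probability as $J\to\infty$.
Also $d(\theta_0)-M=c\max_i|u_i\cdot\xi|$ tends to $|\xi|$.
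By continuity of $\psi$, the coverage tends to $P(\chi_k\le\psi(b)-b)$.
This is at least $\gamma$ only if $\psi(b)-b\ge r_k$.
\end{proof}

In this example $d(\theta_0)^2-M^2$ tends to $|\xi|^2+2b|\xi|$, where $b$ is arbitrary.
So the plain difference of fitted statistics has no critical value that depends only on $k$ and $\gamma$.
The second term in Eq.~\eqref{eq:squared} is exactly the correction that is needed.

\section{Other robust test statistics}
\label{sec:other}

We can also say exactly which even convex statistics may replace the fitted one.

\begin{theorem}
\label{thm:class}
Let $\rho:\R^n\to\R$ be even and convex.
Define $d$ and $M$ as in Eq.~\eqref{eq:dM}, with $\rho$ in place of $\|\cdot\|$ and infima in place of minima.
Then Eq.~\eqref{eq:main} holds for all linear models on $\R^n$ and all allowed covariances if and only if
\begin{equation}
 |\rho(a)-\rho(b)|\le\|a-b\|\qquad\text{for all }a,b .
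 \label{eq:class}
\end{equation}
In particular, $\|\cdot\|$ is the largest such statistic with $\rho(0)=0$.
\end{theorem}

\begin{proof}
An even convex function has its minimum at $0$.
So Eq.~\eqref{eq:L}, with $\rho$ and an infimum, defines a finite, even, convex function.
If Eq.~\eqref{eq:class} holds, this function satisfies Eq.~\eqref{eq:lip}, and Theorem~\ref{thm:general} applies.

For the converse, take $k=n$, $A=I$ and any $V=S\in\mathcal S$.
With $\epsilon\sim\mathcal N(0,S)$, we have $d(\theta_0)-M=\rho(\epsilon)-\rho(0)$.
Let $f$ be a subgradient of $\rho$ at a point $a$.
Then $\rho(\epsilon)-\rho(0)\ge f\cdot\epsilon-c$ for a constant $c$, so
\begin{equation}
 P(f\cdot\epsilon>r+c)\le P(\chi_n>r)\qquad\text{for all }r>0 .
\end{equation}
If $f^TSf>0$, the logarithms of the two sides are asymptotic to $-r^2/(2f^TSf)$ and $-r^2/2$.
Hence $f^TSf\le1$ for all $S\in\mathcal S$, and so $|f\cdot e|\le1$ for all $e\in K$.
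It follows that $\rho(a)-\rho(b)\le f\cdot(a-b)\le\|a-b\|$.
Exchanging $a$ and $b$ completes the proof.
\end{proof}

In the block case, Eq.~\eqref{eq:class} holds for all weighted power means of the $D_i$ of order at least one.
It also holds for $\max_i(D_i-m_i)$ with fixed offsets $m_i$, which can be used to balance blocks of different sizes.

Another useful choice is to project each whitened block orthogonally onto the subspace that the model can reach, before taking the maximum.
This replaces $D_i^2$ by the experiment's own
\begin{equation}
 \Delta\chi_i^2(\theta,\nu)=D_i^2(\theta,\nu)-\min_{\theta',\nu'}D_i^2(\theta',\nu').
\end{equation}
So the theorem applies to $\max_i(\Delta\chi_i^2)^{1/2}$, which needs only the individual fit results.
For a single experiment, the region is then exactly the classical Wilks region.

The $f_{\max}$ statistics of~\cite{Koch2024}, $\rho=\max_if_i(D_i^2)$, need not be convex.
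For them, the waist inequality gives a result of a different form, in which the data are shifted and fitted again.

\begin{theorem}
\label{thm:fmax}
In the block case, let the $f_i:[0,\infty)\to\R$ be continuous and strictly increasing, with a common finite or infinite limit at infinity.
For a linear model, collect all $\theta$ that occur in an $f_{\max}$ best fit to some $x'$ with $\|x'-x\|\le r_k$.
This set has coverage at least $\gamma$ for every allowed covariance.
\end{theorem}

\begin{proof}
Let $\Gamma(z)$ be the set of $t$ for which some $(t,s)$ minimises $\rho(V^{1/2}z-At-Bs)$.
For each $a$, the set $\{\rho\le\rho(a)\}$ is a compact product of ellipsoids.
Since $(A\ B)$ has full rank, $\Gamma(z)$ is non-empty, compact and convex, and $\Gamma(-z)=-\Gamma(z)$.
The minimisers stay bounded for bounded $z$, and limits of minimisers are minimisers.
Hence, for every $y$ and $\delta>0$, the set $\Gamma(z)$ lies within distance $\delta$ of $\Gamma(y)$ for all $z$ close to $y$.

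The point of $\Gamma(z)$ nearest to the origin is an odd, locally bounded Borel function of $z$.
Let $F_j(y)$ be its average over the ball of radius $1/j$ around $y$.
Then $F_j$ is odd and continuous.
By the waist inequality and Fatou's lemma, with probability at least $\gamma$ there are infinitely many $j$ for which $\xi$ lies within $r_k$ of a zero $y_j$ of $F_j$.

Let $y$ be a limit point of these zeros.
The $\delta$-neighbourhood of $\Gamma(y)$ is convex, so it contains the average $F_j(y_j)=0$ for suitable large $j$.
As $\delta$ is arbitrary, $0\in\Gamma(y)$.
Thus $\theta_0$ is a best fit to $x'=\mu(\theta_0,\nu_0)+V^{1/2}y$, and $\|x'-x\|\le|y-\xi|\le r_k$.
\end{proof}

This includes the $p_{\min}$ statistic, for which $f_i$ is the distribution function of $\chi^2_{N_i}$.

\section{Goodness of Fit cuts, effective models and non-linear models}
\label{sec:gof}

Parameter regions are often reported only if the fit is acceptable.
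They are also used for effective models that are known to be imperfect, which is one of the reasons given in~\cite{Koch2024} for wanting a Wilks theorem.
Both situations are covered below, together with non-linear models.
The third statement adapts the exact least-squares regions of Halperin~\cite{Halperin} and Hartley~\cite{Hartley}.

\begin{theorem}
\label{thm:ext}
Let the data be jointly normal with an allowed covariance $V$.
\begin{enumerate}
\item[(a)] For a correct linear model, $P(\theta_0\in C_\gamma\mid M\le c)\ge\gamma$ for every fixed $c$ with $P(M\le c)>0$.
\item[(b)] Let the true mean $\mu_*$ be arbitrary, possibly outside the linear model.
Then there is a non-random $\theta_*$ with $P(\theta_*\in C_\gamma)\ge\gamma$.
It may depend on $\mu_*$, $V$ and $\gamma$.
\item[(c)] Let the mean be $\mu(\theta_0)+B\nu_0$, where $\mu$ is differentiable on an open subset of $\R^k$ with Jacobian $A(\theta)$. Put
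\begin{equation}
 d_\theta(t)=\min_\nu\|x-\mu(\theta)-A(\theta)t-B\nu\| .
\end{equation}
The region $\{\theta:d_\theta(0)-\min_td_\theta(t)\le r_k\}$ has coverage at least $\gamma$.
It contains every local minimiser of $d(\theta)=d_\theta(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) As a function of $\xi$, the distance $M$ is a seminorm.
So $\{M\le c\}$ is a symmetric closed convex set.
Caffarelli's contraction theorem~\cite{Caffarelli} states that the quadratic optimal transport map $T$ from the standard normal law to its normalised restriction to a convex set is 1-Lipschitz.
The map is unique, and $-T(-\,\cdot\,)$ is also optimal, so $T$ is odd.

Take $F$ from the proof of Theorem~\ref{thm:general} with $r=r_k$, and apply the waist inequality to $F\circ T$.
With probability at least $\gamma$ there is a $y$ with $F(T(y))=0$ and $|\xi-y|\le r_k$, hence $|T(\xi)-T(y)|\le r_k$.
Equation~\eqref{eq:lemma} then gives $L(0,T(\xi))\le\inf_tL(t,T(\xi))+r_k$.
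This is the claim, because $T(\xi)$ has the conditional law of the noise.

(b) The function $L(t,z)=\min_\nu\|\mu_*+V^{1/2}z-\mu(t,\nu)\|$ is convex and satisfies Eq.~\eqref{eq:lip}.
Apply Lemma~\ref{lem:prox} with $r=r_k$ and $\eta=1/j$, followed by the first part of the waist inequality.
Since $2F\cdot(t-F)\le|t|^2/2$, we obtain points $t_j$ and sets $G_j$ of probability at least $\gamma$ such that
\begin{equation}
 L(t_j,z)\le L(t,z)+r_k+\frac{|t|^2}{2j}\qquad\text{for all }z\in G_j\text{ and all }t.
 \label{eq:wrong}
\end{equation}
Choose $R$ with $P(|\xi|>R)<\gamma$.
Each $G_j$ contains a point of length at most $R$, so $L(t_j,0)\le L(0,0)+r_k+2R$.
Because $(A\ B)$ has full rank, the $t_j$ are bounded.
Pass to a subsequence with $t_j\to\theta_*$.
The points $z$ that lie in infinitely many of its sets $G_j$ have probability at least $\gamma$.
For these, Eq.~\eqref{eq:wrong} gives $L(\theta_*,z)\le L(t,z)+r_k$ for all $t$.

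(c) At $\theta=\theta_0$, the function $d_\theta(t)$ has the form of Eq.~\eqref{eq:L} with $A=A(\theta_0)$.
Theorem~\ref{thm:general} needs no rank condition, so it gives the coverage.
Now suppose $d_\theta(t)=d_\theta(0)-\delta$ with $\delta>0$.
Convexity gives $d_\theta(\lambda t)\le d_\theta(0)-\lambda\delta$ for $0<\lambda<1$.
Hence $d(\theta+\lambda t)\le d(\theta)-\lambda\delta+o(\lambda)$, and $\theta$ is not a local minimiser.
\end{proof}

By (b), the regions from two independent repetitions of the whole set of experiments overlap with probability at least $\gamma^2$, however wrong the linear model is.
Point-by-point inversion of the simple test has no such property.
We do not claim that $\theta_*$ is the best fit to the noise-free mean $\mu_*$.

\section{Size of the confidence regions}
\label{sec:size}

We return to a correct linear model.
For a non-zero $v\in\R^k$, let $w_v(C)$ be the length of the smallest interval containing $\{v\cdot\theta:\theta\in C\}$.
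The natural scale for this width is
\begin{equation}
 h(v)=\max\{v\cdot\theta:\ \|A\theta+B\nu\|\le1\text{ for some }\nu\}.
\end{equation}

\begin{theorem}
\label{thm:size}
For all data and all $v\ne0$,
\begin{equation}
 2r_k\,h(v)\le w_v(C_\gamma)\le2(r_k+M)\,h(v).
 \label{eq:width}
\end{equation}
Any measurable confidence region $C$ with coverage at least $\gamma$ for all parameter values and all $V\in\mathcal S$ satisfies
\begin{equation}
 \sup_{\theta_0,\,\nu_0,\,V\in\mathcal S}E[w_v(C)]\ge2r_1h(v).
 \label{eq:lower}
\end{equation}
For a fixed model and a fixed $\mathcal S$, the worst-case expected width of $C_\gamma$ divided by this lower bound tends to $1$ as $\gamma\to1$, uniformly in $v$.
In the block case, the ratio is at most
\begin{equation}
 1+\frac{\sqrt{2k}+\max_i\sqrt{N_i}+\sqrt{2\ln N}}{r_1}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\hat\theta$ be a best fit.
By the triangle inequality, $C_\gamma$ contains $\hat\theta\pm r_k\theta$ whenever $\|A\theta+B\nu\|\le1$.
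Also, two predictions within $M+r_k$ of the data are within $2(M+r_k)$ of each other.
This proves Eq.~\eqref{eq:width}.

For Eq.~\eqref{eq:lower} we use the standard Bayes argument for a normal mean.
Let $(\theta_1,\nu_1)$ attain $h(v)$, put $a=A\theta_1+B\nu_1$, and choose $V\in\mathcal S$ with $aa^T\preceq V$.
At the parameter value $s(\theta_1,\nu_1)$ we can write
\begin{equation}
 x=x_0+(s+W)a+\epsilon',
\end{equation}
with independent $W\sim\mathcal N(0,1)$ and $\epsilon'\sim\mathcal N(0,V-aa^T)$.
The region $C$ yields an interval for $s$ of length $\ell=w_v(C)/h(v)$ and coverage at least $\gamma$.

Give $s$ the prior $\mathcal N(0,\tau^2)$.
Conditionally on $s+W$ and $\epsilon'$, it is normal with variance $\sigma^2=\tau^2/(1+\tau^2)$.
An interval of length $\ell$ therefore has conditional probability at most $G(\ell/2\sigma)$, where $G$ is the distribution function of $\chi_1$.
Since $G$ is concave on $[0,\infty)$, we get $\gamma\le G(E[\ell]/2\sigma)$, that is $E[\ell]\ge2r_1\sigma$.
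Letting $\tau\to\infty$ proves Eq.~\eqref{eq:lower}.

The remaining claims use Gaussian concentration~\cite{BLM}.
The median of $\chi_k$ is at most $\sqrt{2k}$ by Markov's inequality, so the Gaussian isoperimetric inequality gives $r_k\le r_1+\sqrt{2k}$.
Moreover $M\le\|V^{1/2}\xi\|\le|\xi|$, so $E[M]\le\sqrt n$.
As $r_1\to\infty$ for $\gamma\to1$, the ratio tends to $1$.
In the block case, each $D_i$ at the true point is a 1-Lipschitz function of $\xi$ with mean at most $\sqrt{N_i}$.
The maximal inequality for sub-Gaussian variables gives
\begin{equation}
 E[M]\le\max_i\sqrt{N_i}+\sqrt{2\ln N},
 \label{eq:EM}
\end{equation}
and the last claim follows.
\end{proof}

The left side of Eq.~\eqref{eq:width} shows that tension between experiments never produces a spuriously narrow region.
Point-by-point inversion also reaches the lower bound as $\gamma\to1$, but its regions can be arbitrarily small.

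Regions of fixed shape around a linear unbiased estimator, which include derated least squares and covariance intersection, cannot match Theorem~\ref{thm:size} in general.
This follows from the classical argument for the projection constant of Euclidean space~\cite{Grunbaum}.
Take a maximal set of unit vectors $u_i\in\R^k$ with mutual distances at least $1$, and measure each $u_i\cdot\theta$ with unit variance.
There are at most $3^k$ of them, and $\max_i|u_i\cdot\theta|\ge|\theta|/2$.
For unit $v$ we thus have $h(v)\le2$, and Eqs.~\eqref{eq:width} and~\eqref{eq:EM} give
\begin{equation}
 E[w_v(C_\gamma)]\le4\big(r_1+4\sqrt k\big).
\end{equation}

A linear unbiased estimator $\sum_iq_ix_i$ has $\sum_iq_iu_i^T=I$.
Taking the trace gives $\sum_i|q_i|\ge k$.
Averaging over unit vectors $v$ shows that $\sum_i|q_i\cdot v|\ge\sqrt{2k/\pi}$ for one of them.
This sum is the standard deviation of the estimate of $v\cdot\theta$ when the errors are fully correlated with the signs of $q_i\cdot v$.
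Any valid fixed shape therefore has width at least $2r_1\sqrt{2k/\pi}$ in that direction.
Its ratio to the expected width of $C_\gamma$ is unbounded when $k$ and $r_1$ both grow.

\section{Application to an average of measurements}
\label{sec:average}

Consider $N$ jointly normal measurements $x_i\pm\sigma_i$ of one quantity, with unknown correlations.
Intervals on a line have a common point if they intersect in pairs.
Theorem~\ref{thm:main} therefore takes the closed form
\begin{equation}
 M=\max_{i,j}\frac{x_i-x_j}{\sigma_i+\sigma_j},\qquad
 C_\gamma=\bigcap_i\big[x_i-(M+r_1)\sigma_i,\ x_i+(M+r_1)\sigma_i\big].
\end{equation}
For equal uncertainties this is the midrange $\pm\,r_1\sigma$, which attains Eq.~\eqref{eq:lower} at every level.
For comparison, the weighted mean with exact worst-case derating has half-width
\begin{equation}
 r_1\,\frac{\sum_i\sigma_i^{-1}}{\sum_i\sigma_i^{-2}} .
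\end{equation}
Suppose that one measurement has uncertainty $1$ and $J$ others have uncertainty $\sqrt J$.
The derated half-width is $r_1(1+\sqrt J)/2$, while the expected half-width of $C_\gamma$ is at most $r_1+1+\sqrt{2\ln(J+1)}$.

The new region is not always the smaller one.
For the toy data $10\pm1$, $11.5\pm2$, $8\pm3$ and $13\pm5$, the best fit is $10.1$ with $M=0.7$.
At $3\sigma$ the half-width is $3.7$, compared with $4.35$ for derating.
At $1\sigma$ it is $1.7$, compared with $1.45$.
If only this one quantity matters, the most precise measurement alone attains Eq.~\eqref{eq:lower}, in line with~\cite{Cocci}.
With several parameters the best selection generally depends on the direction $v$, whereas Theorem~\ref{thm:size} concerns one fit and all directions.

This example also shows that joint normality cannot be replaced by normality of the single measurements.
Take all $\sigma_i=1$.
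Pick one measurement uniformly at random and draw its error from the upper $1/N$ tail of the normal law.
Give all others a common error drawn from the remainder of that law.
Every error is then standard normal, but $d(\theta_0)-M$, the absolute midrange of the errors, tends to infinity in probability as $N\to\infty$.

\section{Conclusions}

The fitted test statistic has a Wilks theorem.
For jointly normal data and a linear model with $k$ parameters of interest, its square root at the true value exceeds the best-fit value by an amount that is stochastically at most $\chi_k$.
This holds for every allowed covariance and at every confidence level.
Parameter regions can therefore be obtained by convex minimisation, without constructing a worst-case covariance.

The result is sharp in two senses.
No continuous threshold based on the best-fit distance can be lower at any point and remain valid for all models.
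Among even convex statistics, the theorem holds exactly for those that are 1-Lipschitz in the fitted norm.
Smaller regions may still be available for a particular model and confidence level.

The regions keep their coverage after a cut on the best-fit distance, and they cover a fixed effective parameter when the model is wrong.
For non-linear models, coverage is guaranteed when the model is linearised at each tested point.
We make no claim for the difference to the global minimum of a non-linear fit.

\end{document}
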